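\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\ox}{\bar{x}}
\newcommand{\oy}{\bar{y}}
\newcommand{\h}{\hfill$\square$\medskip}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\iri}{iri}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cone}{cone}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf Quasi-Relative Interiors of Convex Graphs without Separation}\\[1ex]
Claude. Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} This note gives a short proof of the theorem of Cuong, Mordukhovich, and Nam that relates the quasi-relative interior of the graph of a convex set-valued mapping to those of its domain and values. The proof works directly from the definitions. One inclusion holds because projections and sections of a linear subspace are subspaces, and the other comes from adding two vectors of a convex cone. No separation theorem is involved, and so the result extends from locally convex spaces to all real topological vector spaces.}

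\section{Introduction}

A classical theorem of Rockafellar \cite[Theorem~6.8]{r} computes the {\em relative interior} of a convex set in a product of Euclidean spaces one variable at a time. If the set is viewed as the graph of a mapping $F\colon\R^m\tto\R^n$, it reads
\begin{equation}\label{roc}
\ri\big(\gph(F)\big)=\big\{(x,y)\;\big|\;x\in\ri\big(\dom(F)\big),\;y\in\ri\big(F(x)\big)\big\}.
\end{equation}
In infinite dimensions the relative interior is often empty. A standard substitute is the {\em quasi-relative interior} of Borwein and Lewis \cite{bl}, which also appears under another name in \cite{hs,za}; see \cite{BG} for a comparison with related notions.

Cuong, Mordukhovich, and Nam \cite[Theorem~4.3]{cmn} carried \eqref{roc} over to quasi-relative interiors in locally convex spaces. They proved the inclusion ``$\subset$'' when the graph is {\em quasi-regular}, and the inclusion ``$\supset$'' when the domain is. Later work treats algebraic cores \cite{core}, further versions in locally convex spaces \cite[Section~3]{fr}, the finite-dimensional theorem and its applications \cite{rev}, and quasi-nearly convex mappings \cite[Section~6]{lmn}.

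The proof in \cite{cmn} passes through the dual space. It consists mainly of two arguments by contradiction, each of which applies, in both directions, a description of the quasi-relative interior by {\em proper separation} \cite[Lemma~3.6]{cmn}. That description rests on the normal cone criterion of \cite[Proposition~2.8]{bl}, and hence on the Hahn--Banach theorem and local convexity. The proof also needs the description of the intrinsic relative interior by line segments from \cite[Lemma~2.3]{BG}.

Our purpose is to prove the whole theorem without any of these results. The conic hulls of the domain and of the value are a projection and a section of the conic hull of the graph. This gives the first inclusion at once and reduces the second to the identity
\[
-(u,v)=(-u,w)+(0,-v-w).
\]
We are not aware of an earlier proof of the theorem that avoids separation or local convexity, but the ingredients have precedents. Projections and sections underlie Rockafellar's own proof of \eqref{roc}. The idea of combining two points of the graph over opposite directions of the domain, so as to return to the reference value, is already in \cite{cmn}, where it serves to test a separating functional. What we add is that the same step, carried out in the conic hull, produces the required opposite vector by itself. Direct computations with conic hulls were used by Z\u{a}linescu for sums of sets \cite[Proposition~1]{z}, and D\'iaz Mill\'an and Roshchina \cite{dr} developed a calculus without duality for their face relative interior.

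Section~2 fixes the definitions. Section~3 contains the theorem and its proof. Section~4, which is not needed for that proof, records its algebraic counterpart and shows that neither quasi-regularity assumption can be dropped.

\section{Preliminaries}

Throughout, $X$ and $Y$ are real topological vector spaces, not necessarily locally convex or Hausdorff. We write $\overline{A}$ for the closure of a set $A$ and put $\cone(A):=\{ta\;|\;t\ge0,\;a\in A\}$. For a set-valued mapping $F\colon X\tto Y$, let
\[
\gph(F):=\big\{(x,y)\;\big|\;y\in F(x)\big\},\qquad\dom(F):=\big\{x\;\big|\;F(x)\ne\emptyset\big\}.
\]
The mapping $F$ is {\em convex} when $\gph(F)$ is convex; its domain and values are then convex too. The following terminology is that of \cite{cmn}.

\begin{Definition}{\bf(generalized relative interiors and quasi-regularity).}\label{def}
Let $\Omega\subset X$ be convex.\\[1ex]
{\rm(a)} Its {\sc intrinsic relative interior} $\iri(\Omega)$ consists of all $\ox\in\Omega$ for which $\cone(\Omega-\ox)$ is a linear subspace.\\
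{\rm(b)} Its {\sc quasi-relative interior} $\qri(\Omega)$ consists of all $\ox\in\Omega$ for which $\overline{\cone(\Omega-\ox)}$ is a linear subspace.\\
{\rm(c)} The set $\Omega$ is {\sc quasi-regular} when $\iri(\Omega)=\qri(\Omega)$.
\end{Definition}

For $\ox\in\Omega$, the set $K:=\cone(\Omega-\ox)$ is a {\em convex cone}: it contains the origin and is stable under sums and nonnegative multiples. Stability under sums follows from the convexity of $\Omega-\ox$ and the equality $sa+tb=(s+t)\big(\frac{s}{s+t}a+\frac{t}{s+t}b\big)$ for $s+t>0$. By continuity of the vector operations, $\overline{K}$ is also a convex cone, and $-\overline{K}=\overline{-K}$. A convex cone is a subspace exactly when it is stable under change of sign, and therefore
\begin{equation}\label{sym}
\overline{K}\text{ is a subspace}\iff -K\subset\overline{K}.
\end{equation}
In particular, $\iri(\Omega)\subset\qri(\Omega)$.

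\section{Convex Graphs and Their Conic Hulls}

When $X$ and $Y$ are locally convex, the next statement is exactly \cite[Theorem~4.3]{cmn}.

\begin{Theorem}{\bf(convex graphs in topological vector spaces).}\label{main}
Given a convex mapping $F\colon X\tto Y$, put
\[
Q:=\big\{(x,y)\in X\times Y\;\big|\;x\in\qri\big(\dom(F)\big),\;y\in\qri\big(F(x)\big)\big\}.
\]
{\rm(a)} Quasi-regularity of $\gph(F)$ implies $\qri(\gph(F))\subset Q$.\\
{\rm(b)} Quasi-regularity of $\dom(F)$ implies $\qri(\gph(F))\supset Q$.
\end{Theorem}
{\bf Proof.} Both sets lie in $\gph(F)$, so fix $(\ox,\oy)\in\gph(F)$ and form the convex cones
\[
K:=\cone\big(\gph(F)-(\ox,\oy)\big),
\]
\[
D:=\cone\big(\dom(F)-\ox\big),\qquad V:=\cone\big(F(\ox)-\oy\big).
\]
The elements of $K$ are the vectors $t(x-\ox,y-\oy)$ with $t\ge0$ and $y\in F(x)$. The first component of such a vector vanishes exactly when $t=0$ or $x=\ox$. Hence
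\begin{equation}\label{cones}
D=\big\{u\;\big|\;(u,v)\in K\text{ for some }v\big\},\qquad V=\big\{v\;\big|\;(0,v)\in K\big\}.
\end{equation}

(a) Let $(\ox,\oy)\in\qri(\gph(F))=\iri(\gph(F))$. Then $K$ is a subspace, and by \eqref{cones} so are $D$ and $V$. Thus $\ox\in\iri(\dom(F))$ and $\oy\in\iri(F(\ox))$, which gives $(\ox,\oy)\in Q$.

(b) Let $\ox\in\qri(\dom(F))=\iri(\dom(F))$ and $\oy\in\qri(F(\ox))$, so that $D$ and $\overline{V}$ are subspaces. Take any $(u,v)\in K$. Since $-u\in D$, there is $w$ with $(-u,w)\in K$. Adding these two vectors gives $(0,v+w)\in K$. Hence $v+w\in V$, and so $-v-w\in\overline{V}$. As $\{0\}\times\overline{V}\subset\overline{K}$ by \eqref{cones}, we obtain
\begin{equation}\label{key}
-(u,v)=(-u,w)+(0,-v-w)\in K+\overline{K}\subset\overline{K}.
\end{equation}
By \eqref{sym}, $\overline{K}$ is a subspace, that is, $(\ox,\oy)\in\qri(\gph(F))$.\h

The same argument yields an exact formula when only the graph is quasi-regular. The last assertion below is \cite[Corollary~4.4]{cmn} in the locally convex case.

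\begin{Corollary}{\bf(exact formula for quasi-regular graphs).}\label{exact}
If $F\colon X\tto Y$ is convex and $\gph(F)$ is quasi-regular, then
\[
\qri\big(\gph(F)\big)=\big\{(x,y)\;\big|\;x\in\iri\big(\dom(F)\big),\;y\in\qri\big(F(x)\big)\big\}.
\]
If $\dom(F)$ is quasi-regular as well, then $\qri(\gph(F))=Q$.
\end{Corollary}
{\bf Proof.} The proof of Theorem~\ref{main}(a) gives ``$\subset$''. The proof of (b) uses quasi-regularity only to place $\ox$ in $\iri(\dom(F))$, so it gives ``$\supset$'' for every convex $F$. The last assertion now follows from Definition~\ref{def}(c).\h

\section{Further Consequences and the Role of Quasi-Regularity}

Omitting the closures from the above proof gives a purely algebraic formula, which needs no regularity assumption. It is included as an illustration, with no claim of novelty for the statement. Since $\iri$ and $\ri$ agree in finite dimensions (see \cite[Theorem~6.4]{r}), it contains \eqref{roc}.

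\begin{Proposition}{\bf(intrinsic relative interiors of convex graphs).}
Every convex mapping $F\colon X\tto Y$ satisfies
\[
\iri\big(\gph(F)\big)=\big\{(x,y)\;\big|\;x\in\iri\big(\dom(F)\big),\;y\in\iri\big(F(x)\big)\big\}.
\]
\end{Proposition}
{\bf Proof.} Define $K$, $D$, and $V$ at a point of the graph as before. If $K$ is a subspace, then so are $D$ and $V$ by \eqref{cones}. Conversely, let $D$ and $V$ be subspaces. Given $(u,v)\in K$, choose $w$ with $(-u,w)\in K$. Then $v+w\in V$, and so $-v-w\in V$. Both summands in \eqref{key} now belong to $K$, whence $-K\subset K$.\h

The assumption in Theorem~\ref{main}(b) is the weakest possible among those that involve only the domain.

\begin{Proposition}{\bf(characterization of quasi-regularity via graphs).}
A convex set $\Omega\subset X$ is quasi-regular if and only if the inclusion $\qri(\gph(F))\supset Q$ holds for every convex $F\colon X\tto\R$ with $\dom(F)=\Omega$.
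\end{Proposition}
{\bf Proof.} The ``only if'' part is Theorem~\ref{main}(b). If $\Omega$ is not quasi-regular, translate it so that $0\in\qri(\Omega)\setminus\iri(\Omega)$. Then some $a\in\Omega$ satisfies $-a\notin\cone(\Omega)$. Define $F$ by
\[
\gph(F):=\big\{\big((1-t)x+ta,\,t\big)\;\big|\;x\in\Omega,\;0\le t\le1\big\}.
\]
This set is the convex hull of $(\Omega\times\{0\})\cup\{(a,1)\}$, and $\dom(F)=\Omega$. A positive number $t\in F(0)$ would give $-a=\frac{1-t}{t}x\in\cone(\Omega)$ for some $x\in\Omega$. Hence $F(0)=\{0\}$, and so $(0,0)\in Q$. On the other hand, the closure of $\cone(\gph(F))$ contains $(a,1)$ and lies in $X\times[0,\infty)$. It is therefore not a subspace, and $(0,0)\notin\qri(\gph(F))$.\h

Finally, a standard construction with a discontinuous functional shows that the assumption in Theorem~\ref{main}(a) cannot be omitted, even when the domain is the whole space.

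\begin{Example}{\bf(failure of the first inclusion without quasi-regularity).}
{\rm Let $\varphi$ be a discontinuous linear functional on an infinite-dimensional normed space $X$, and set $F(x):=[\varphi(x),\infty)$. The convex cone $\gph(F)$ contains the kernel of the discontinuous linear functional $(x,\lambda)\mapsto\lambda-\varphi(x)$, and so it is dense in $X\times\R$. Thus $(0,0)\in\qri(\gph(F))$, whereas $0\notin(0,\infty)=\qri(F(0))$.}
\end{Example}

\end{document}
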